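\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\I{\mathbb{I}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\Tmin{\Theta_{\min}}
\def\htop{h_{\mathrm{top}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\argmin}{argmin}

\title[Inference by trajectory fitting]{Universality and complexity of inference by trajectory fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the two-stage framework of McGoff and Nobel, a parameter is estimated by fitting an observed sequence with a trajectory of a compact deterministic system. We determine which features of an ergodic process can be estimated in this way, and we study how much entropy the fitted system needs. Given an arbitrary estimator, we construct a two-stage procedure whose asymptotic error is no larger, for every ergodic process and every level of adversarial contamination, up to a factor $1+\eta$ in the level. For finite alphabets the procedure is ordinary least squares. Consequently, a functional is the limit of a two-stage procedure with continuous loss if and only if it has an estimator that is consistent under vanishing contamination. For finite alphabets the fitted system never needs more entropy than the data, apart from an arbitrarily small excess that cannot always be removed. For a continuous function of the entropy rate, the entropy needed is exactly the point beyond which the function is constant.
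\end{abstract}

\maketitle

\section{Introduction}

A familiar way to analyze a time series is to find the trajectory of a deterministic model that lies closest to it, and to report a parameter of that trajectory. McGoff and Nobel \cite{MN} gave a general account of such two-stage procedures. They showed that for ergodic observations the reported parameter converges to a set described by optimal joinings. Their theory begins with a procedure and identifies what it estimates.

Here we ask the converse question. Which features of an ergodic process can be estimated by fitting trajectories, and how complex must the fitted system be? One might expect a narrow answer. The system is compact and is fixed before the data arrive, the loss is summed over time, and nothing is tuned to the sample size. Estimators of quantities such as the entropy rate work quite differently, by examining blocks of growing length.

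Our first result is that trajectory fitting is as powerful as any other method, once estimators are required to tolerate corrupted data. Every estimator is matched by a single two-stage procedure, simultaneously over all ergodic processes and all levels of contamination. No consistency is assumed of the given estimator. When the observations take finitely many real values, the procedure is least squares.

The second result is the resulting characterization. The functionals computed by two-stage procedures with continuous loss are exactly those that can be estimated consistently, by any means, under vanishing contamination. In particular, there is one compact family of deterministic models whose least squares parameter converges to the entropy rate of every ergodic binary process.

The third group of results concerns topological entropy. In \cite{MN,MN2}, zero entropy is the hypothesis that keeps a model family from fitting noise. We show that entropy is also a resource that some estimation problems require. Any amount exceeding the entropy of the data suffices, and this bound is sharp. We compute the amount required for every continuous function of the entropy rate. We also exhibit a problem about zero entropy processes that can be solved with arbitrarily small positive entropy but not with zero entropy.

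Sections \ref{Sect:Setting} and \ref{Sect:Univ} give the setting and the first two results, and Section \ref{Sect:Examples} gives examples. The results on entropy are stated in Section \ref{Sect:Cost}.

\section{Procedures and contaminated samples} \label{Sect:Setting}

Observations take values in a compact metric space $(A,\rho)$ with $\rho\le1$. If $A$ is finite, we write $q=|A|\ge 2$ and take $\rho(a,a')=\I(a\ne a')$. Let $\N=\{0,1,\dots\}$ and $\cY=A^\N$. We write $T$ for the left shift on any sequence space, and $\cE$ for the set of ergodic $T$-invariant probability measures on $\cY$. The parameter space $(\Theta,d)$ is compact, with $d\le1$.

\begin{defn}
A \emph{procedure} consists of a non-empty compact metrizable space $\cX$ and continuous maps
\[
S:\cX\to\cX,\qquad \ell:\cX\times\cY\to\R,\qquad \varphi:\cX\to\Theta,
\]
with $\varphi\circ S=\varphi$. It is \emph{single-letter} if $\ell(x,y)$ depends on $y$ only through $y_0$, and then we write $\ell(x,y_0)$. For $A\subset\R$, it is a \emph{least squares procedure} if $\cX=\Theta\times Z$, $S=\mathrm{id}\times S_0$, $\varphi$ is the first projection, and $\ell(x,y)=(f(x)-y_0)^2$ for a continuous $f:\cX\to\R$.
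\end{defn}

These are the two-stage procedures of \cite{MN} with continuous loss. Continuity allows the loss to be approximated from finitely many observations. On a finite alphabet every loss with a finite window is continuous. Least squares procedures fit families of dynamical models in the sense of \cite{MN2}.

Let $\cX_\theta=\varphi^{-1}\{\theta\}$ and $S_\theta=S|_{\cX_\theta}$. For an invariant measure $\nu$ on $\cY$, let $\cJ(S:\nu)$ be the set of joinings, that is, of $(S\times T)$-invariant probability measures with second marginal $\nu$. Put
\[
L(S:\nu)=\min_{\lambda\in\cJ(S:\nu)}\int\ell\,d\lambda,
\qquad
\Tmin(\nu)=\argmin_{\theta\in\Theta}L(S_\theta:\nu),
\]
where a minimum over the empty set is $+\infty$. For $\nu\in\cE$, the set $\Tmin(\nu)$ is the almost sure limit set of two-stage inference \cite[Theorem 3.2]{MN}.

\begin{defn}
Let $\cC\subseteq\cE$. A procedure \emph{elicits} a functional $g:\cC\to\Theta$ if $\Tmin(\nu)=\{g(\nu)\}$ for every $\nu\in\cC$.
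\end{defn}

An \emph{estimator} is any sequence $t=(t_n)$ of maps $t_n:A^n\to\Theta$. For $w\in A^n$, let $\bar w\in\cY$ be $w$ padded with a fixed letter. The empirical risk of a procedure is
\[
R_n(\theta,w)=\min_{x\in\cX_\theta}\frac1n\sum_{k=0}^{n-1}\ell(S^kx,T^k\bar w).
\]
We call $\hat\theta$ a \emph{minimum risk estimator} if $R_n(\hat\theta_n(w),w)-\min_\theta R_n(\theta,w)$ tends to zero uniformly in $w$.

\vskip.1in
\noindent{\bf Contamination.} Write $\rho_n(w,y)=n^{-1}\sum_{k<n}\rho(w_k,y_k)$. At contamination level $\delta>0$, an adversary who knows $y$ may present any $w\in A^n$ with $\rho_n(w,y)<\delta$. For an estimator $t$ and an open set $O\subseteq\Theta$, let
\begin{multline} \label{Eqn:G}
G(O,\delta,N)=\{y\in\cY:\ t_n(w)\notin O \text{ for all } n\ge N\\
\text{and all } w\in A^n \text{ with } \rho_n(w,y)<\delta\}.
\end{multline}
This set is closed, since its complement is a union of open sets of the form $\{y:\rho_n(w,y)<\delta\}$. It increases with $N$.

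\begin{defn}
The estimator $t$ \emph{avoids} $O$ at $(\nu,\delta)$ if $\nu(G(O,\delta,N))\to1$ as $N\to\infty$. Its \emph{limit set} $\Lambda_t(\nu,\delta)$ is the complement of the union of the open sets it avoids. We put $\Lambda_t(\nu,0)=\bigcap_{\delta>0}\Lambda_t(\nu,\delta)$.
\end{defn}

By compactness, $\Lambda_t(\nu,\delta)$ is the smallest closed set to which the estimates converge almost surely, uniformly over the choices of the adversary. It is non-empty and increases with $\delta$. Its greatest distance from a target value is the worst-case asymptotic error.

\begin{defn}
The estimator $t$ is \emph{robustly consistent} for $g:\cC\to\Theta$ if $\Lambda_t(\nu,0)=\{g(\nu)\}$ for all $\nu\in\cC$. Equivalently, for each $\nu\in\cC$ and $\epsilon>0$ there is $\delta>0$ such that, for $\nu$-almost every $y$ and all large $n$, every $w$ with $\rho_n(w,y)<\delta$ satisfies $d(t_n(w),g(\nu))\le\epsilon$.
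\end{defn}

No uniformity in $\nu$ is required in this definition.

\section{Universality} \label{Sect:Univ}

The following theorem says that two-stage procedures form, asymptotically, a complete class. It and the next theorem are proved in Section \ref{Sect:ProofUniv}.

\begin{thm}[Comparison with an arbitrary estimator] \label{Thm:Compare}
Let $t$ be an estimator and let $\eta>0$. There is a single-letter procedure with the following properties.
\begin{enumerate}
\item Every minimum risk estimator $\hat\theta$ satisfies
\[
\Lambda_{\hat\theta}(\nu,\delta)\subseteq\Lambda_t(\nu,(1+\eta)\delta)
\qquad\text{for all }\nu\in\cE\text{ and }\delta\in[0,1).
\]
\item $\Tmin(\nu)\subseteq\Lambda_t(\nu,0)$ for all $\nu\in\cE$.
\end{enumerate}
If $A$ is a finite subset of $\R$, the procedure can be taken to be a least squares procedure.
\end{thm}

\begin{thm}[Characterization of elicitable functionals] \label{Thm:Char}
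For any $\cC\subseteq\cE$ and $g:\cC\to\Theta$, the following are equivalent:
\begin{enumerate}
\item some procedure elicits $g$;
\item $g$ has a robustly consistent estimator;
\item some single-letter procedure elicits $g$.
\end{enumerate}
If $A$ is a finite subset of $\R$, they are also equivalent to elicitability by a least squares procedure.
\end{thm}

\begin{rmk}
In our construction a trajectory consists of proposed reconstructions of the clean data. Each carries marks at times from which $t$ is guaranteed to stay out of a given region of $\Theta$. The guarantee involves all large sample sizes, but it is a closed condition, so it can be built into a compact state space. The loss then only has to compare the reconstructions with the data, one letter at a time. We make no claim about computation or rates of convergence.
\end{rmk}

\section{First examples} \label{Sect:Examples}

In this section and the next, $A$ is finite and $h(\nu)$ is the entropy rate. We identify $A$ with $\Z/q\Z$ when letters are added or subtracted. The function
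\[
\Phi(u)=-u\log u-(1-u)\log(1-u)+u\log q
\]
is concave, and it increases on $[0,1/2]$. A random letter that is non-zero with probability $u$ has Shannon entropy at most $\Phi(u)$.

\subsection{The entropy rate} \label{Sect:Entropy}
Take $k=k(n)\sim\log\log n$. Let $t_n(w)$ be $1/k$ times the Shannon entropy of the empirical distribution of the non-overlapping $k$-blocks of $w$. Then $t_n(y_0^{n-1})\to h(\nu)$ almost surely for every $\nu\in\cE$; see \cite{OW90} and \cite[Section II.3]{Shields}.

Suppose $\rho_n(w,y)<\delta\le1/4$, and let $U$ and $V$ be the blocks of $w$ and $y$ at a common uniformly chosen index. They differ in at most $2\delta k$ places on average, so
\[
|H(U)-H(V)|\le H(U-V)\le k\,\Phi(2\delta).
\]
Thus $t$ is robustly consistent. By Theorem \ref{Thm:Char}, a least squares procedure with $\Theta=[0,\log q]$ elicits the entropy rate on all of $\cE$.

\subsection{Distance to a given process}
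Fix $\mu\in\cE$. Ornstein's distance $\bar d(\mu,\nu)$ is the least probability of a mismatch at time zero among joinings of $\mu$ and $\nu$. By the ergodic theorem and Egorov's theorem, there are sets $W_n\subseteq A^n$ with two properties. First, $z_0^{n-1}\in W_n$ eventually, for $\mu$-almost every $z$. Second, the block frequencies of any sequence of words $w^n\in W_n$ converge to those of $\mu$.

Let $t_n(w)$ be the $\rho_n$-distance from $w$ to $W_n$, or $1$ if $W_n$ is empty. An optimal ergodic joining shows that $\limsup_n t_n(y_0^{n-1})\le\bar d(\mu,\nu)$ almost surely. Any limit of the joint empirical measures of $y_0^{n-1}$ and a nearest word of $W_n$ is a joining, which gives the matching lower bound. Since $t_n$ is $1$-Lipschitz for $\rho_n$, it is robustly consistent. Hence $\bar d(\mu,\cdot)$ is elicited by least squares, for every ergodic $\mu$.

\subsection{A functional that cannot be elicited}
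Suppose $t$ is robustly consistent for $g$, and $\nu,\nu'\in\cC$ satisfy $\bar d(\nu,\nu')<\delta$. An ergodic joining presents a $\nu'$-sample as a contaminated $\nu$-sample, so $g(\nu')\in\Lambda_t(\nu,\delta)$. Elicitable functionals are therefore $\bar d$-continuous. Thus the indicator that a given letter has positive probability cannot be elicited on $\cE$, although it is easily estimated from clean data.

\section{The entropy cost of a functional} \label{Sect:Cost}

\begin{defn}
The \emph{entropy cost} $\cost(g)$ of $g:\cC\to\Theta$ is the infimum of $\htop(\cX,S)$ over all procedures that elicit $g$.
\end{defn}

\begin{thm}[The entropy of the data suffices] \label{Thm:Upper}
If $g:\cC\to\Theta$ has a robustly consistent estimator, then
\[
\cost(g)\le\sup_{\nu\in\cC}h(\nu).
\]
\end{thm}

One cannot prove this by fitting a subshift that supports all of $\cC$. If $\cC$ contains the periodic processes, the only such subshift is the full shift.

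The next theorem shows that the bound is sharp at every level. The functionals it treats are a natural family: Ornstein and Weiss \cite{OW07} proved that an isomorphism invariant that can be estimated on all finite-valued ergodic processes is a continuous function of entropy.

\begin{thm}[Exact cost for functions of entropy] \label{Thm:Exact}
Let $0\le h_*\le\log q$ and let $\psi:[0,h_*]\to\Theta$ be continuous. On the class $\{\nu\in\cE:h(\nu)\le h_*\}$,
\[
\cost(\psi\circ h)=\min\{r\in[0,h_*]:\ \psi\text{ is constant on }[r,h_*]\}.
\]
In particular, on $\cE$ we have $\cost(\min(h,r))=r$ for $0\le r\le\log q$.
\end{thm}

Large topological entropy is not enough by itself. The following proposition applies to shifts of finite type and to Axiom A diffeomorphisms, whose ergodic measures are limits of periodic measures \cite{Sigmund}.

\begin{prop} \label{Prop:Periodic}
Suppose every ergodic measure of $(\cX,S)$ is a weak limit of ergodic measures of zero entropy. Then no choice of $\ell$ and $\varphi$ gives a procedure that elicits $h$ on $\cE$.
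\end{prop}

By Theorem \ref{Thm:Upper}, an elicitable functional of zero entropy processes has cost zero. Our last result shows that this infimum need not be attained. Take $A=\{-1,1\}$. Let $\cK$ be the set of invariant measures under which any four distinct coordinates are independent and uniform.

\begin{thm}[Zero entropy does not suffice] \label{Thm:Zero}
Let $g=1$ on the ergodic periodic measures, and let $g=0$ on the ergodic members of $\cK$ of zero entropy. Then $g$ is elicited by procedures of arbitrarily small topological entropy, but by no procedure of zero topological entropy.
\end{thm}

\begin{rmk}
All our upper bounds use single-letter losses, and these can be written as vector least squares without changing $(\cX,S)$. Encode $a\in A$ by a basis vector $e_a$ of $\R^{q+1}$. Give $f(x)$ the coordinates $-\ell(x,a)/2$, $a\in A$, and a last coordinate that makes $\|f(x)\|^2$ equal to a constant $C$. Then $\|f(x)-e_a\|^2=C+1+\ell(x,a)$.

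We do not know whether the infimum in Theorem \ref{Thm:Exact} is always attained, or whether Theorem \ref{Thm:Compare} holds with $\eta=0$.
\end{rmk}

\section{Related work}

The closest work is that of McGoff and Nobel \cite{MN,MN2}, from which we take the framework and the variational facts recalled in Section \ref{Sect:Background}. They prove consistency in signal plus noise models for families of zero entropy, and in \cite{MN2} they show that families of positive entropy can be inconsistent. We are not aware of an earlier description of the functionals that such procedures can estimate, or of a lower bound on the entropy needed to estimate one.

For independent observations, the functionals that minimize an expected loss are the subject of elicitation theory \cite{Gneiting,LPS}, whose terminology we borrow. The entropy cost is modeled on the elicitation complexity of Lambert, Pennock and Shoham \cite{LPS} and of Frongillo and Kash \cite{FK}, which counts auxiliary dimensions. In that theory any functional can be elicited indirectly, by eliciting the whole distribution and applying a link function. This does not yield consistent estimates when the link is weakly discontinuous, as the entropy rate is. Here the link $\varphi$ must be continuous, and the additional power comes from the dynamics.

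Robustness for stationary observations was studied by Papantoni-Kazakos and Gray \cite{PG}. Robust consistency, as defined above, is an asymptotic form of the strong resistance of Boente, Fraiman and Yohai \cite{BFY}, combined with consistency. Donoho and Liu \cite{DL} showed that minimum distance functionals have nearly the smallest possible bias in neighborhoods of a model. Theorem \ref{Thm:Compare} is in the same spirit, but it has no distinguished model and its comparison holds at every ergodic process.

Limits on estimation from clean ergodic data appear in \cite{GH,OW90,OW07}. The use of countably many closed sets to express consistency is familiar from the testing criteria of Dembo and Peres \cite{DP} and Nobel \cite{Nobel}. The coding of successive residuals in Section \ref{Sect:ProofUpper} is an idea from multistage source coding; see \cite{EC}. Lemma \ref{Lemma:Lower} is a block copying argument of a kind standard in Ornstein theory. Processes of zero entropy with finite-order independence are known to exist \cite{Flaminio}, and the small sample spaces in the proof of Theorem \ref{Thm:Zero} are obtained as in Koller and Megiddo \cite{KM}.

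\subsection{Organization of the proofs}
Section \ref{Sect:Background} collects preliminary facts. Section \ref{Sect:ProofUniv} proves Theorems \ref{Thm:Compare} and \ref{Thm:Char}. Upper bounds on the entropy cost are proved in Section \ref{Sect:ProofUpper}, and lower bounds in Section \ref{Sect:ProofLower}.

\section{Definitions and background} \label{Sect:Background}

\subsection{Variational facts}
We use the following results of \cite{MN} (Theorems 2.3, 2.5 and 3.2, and equation (3.3)). They hold for every procedure and every $\nu\in\cE$, and they also apply to non-empty closed invariant subsets of $\cX$.
\begin{enumerate}
\item[(V1)] For $\nu$-almost every $y$,
\[
\min_{x\in\cX}\frac1n\sum_{k<n}\ell(S^kx,T^ky)\to L(S:\nu).
\]
The minimum defining $L(S:\nu)$ is attained by an ergodic joining.
\item[(V2)] The set $\Tmin(\nu)$ is non-empty. It consists of those $\theta$ for which some optimal joining is carried by $\cX_\theta\times\cY$.
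\end{enumerate}
Under an ergodic joining, invariant functions such as $\varphi$ are almost surely constant. By (V2) and by (V1) applied to $\cX_\theta$, the set $\Tmin(\nu)$ consists of the values of $\varphi$ under ergodic optimal joinings. In particular, if $\varphi$ elicits $g$ and $\psi$ is continuous, then $\psi\circ\varphi$ elicits $\psi\circ g$.

We extend stationary processes to negative times when convenient. In particular, joinings are glued along a common factor by forming the relatively independent joining of their natural extensions. See \cite{Glasner,Walters} for this and for standard facts about entropy.

\subsection{A stability lemma}

\begin{lemma} \label{Lemma:Stable}
The function $L(S:\cdot)$ is weakly lower semicontinuous on the invariant measures. Suppose further that $\nu_k\to\nu$ weakly in $\cE$ and $\limsup_kL(S:\nu_k)\le L(S:\nu)$. If $\theta_k\in\Tmin(\nu_k)$ and $\theta_k\to\theta$, then $\theta\in\Tmin(\nu)$.
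\end{lemma}

\begin{proof}
Let $\nu_k\to\nu$ and let $\lambda_k$ be optimal for $\nu_k$. Any subsequential limit $\lambda$ lies in $\cJ(S:\nu)$, and $\int\ell\,d\lambda$ is the limit of $L(S:\nu_k)$ along that subsequence. This gives the first claim. For the second, choose $\lambda_k$ carried by $\cX_{\theta_k}\times\cY$. Then $\lambda$ is optimal and is carried by $\cX_\theta\times\cY$, so (V2) applies.
\end{proof}

\subsection{Block codes}
Let $A$ be finite. A \emph{codebook} is a non-empty set $D\subseteq A^m$, and its \emph{rate} is $m^{-1}\log|D|$. The subshift $E_D=\bigcup_{k<m}T^k(D^\N)$ has topological entropy equal to this rate. We need the source coding theorem in the following form.

\begin{lemma} \label{Lemma:Code}
Let $u$ be an $A$-valued process of entropy less than $r$ that is a factor of an ergodic system, and let $\beta>0$. There are a codebook $D$ of rate at most $r$, and a joining of the system with a process $e\in E_D$, such that $\mathbb P(e_0\ne u_0)\le\beta$.
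\end{lemma}

\begin{proof}
By the Shannon--McMillan--Breiman theorem, for large $m$ there is a codebook $D\subseteq A^m$ of rate at most $r$ with $\mathbb P(u_0^{m-1}\notin D)\le\beta$. Cut $u$ into consecutive $m$-blocks, and form $e$ by replacing each block outside $D$ with a fixed word of $D$. The resulting joint law is invariant under the $m$th power of the dynamics. Average its first $m$ shifts.
\end{proof}

\section{The comparison theorem} \label{Sect:ProofUniv}

\begin{proof}[Proof of Theorem \ref{Thm:Compare}]
We may assume that $\Theta$ has more than one point. Let $(O_i)_{i\ge1}$ be a base for its topology with $O_i\ne\Theta$, repetitions being allowed. Put $d_i(\theta)=d(\theta,\Theta\setminus O_i)\in[0,1]$. Fix $\kappa\in(0,1)$ with $(1+\eta)(1-\kappa)>1$.

\vskip.05in
\emph{Step 1: the procedure.} Enumerate as $(i_j,\delta_j,N_j)$, $j\ge1$, all triples consisting of a positive integer, a rational in $(0,1)$, and a positive integer. Using the sets (\ref{Eqn:G}) of the estimator $t$, put
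\[
G_j=G\Bigl(O_{i_j},\frac{\delta_j}{1-\kappa},N_j\Bigr),\qquad K_j=\frac{2^{i_j}}{\kappa},\qquad c_j=\frac{2^{-j}}{K_j+1}.
\]
Let
\[
Z_j=\bigl\{(s,z,b)\in\{0,1\}\times A^\N\times\{0,1\}^\N:\ T^kz\in G_j\text{ whenever }b_k=1\bigr\}.
\]
Since $G_j$ is closed, $Z_j$ is compact. It is invariant under the map $(s,z,b)\mapsto(s,Tz,Tb)$. Define the reward
\[
v_j((s,z,b),a)=s\bigl(\delta_j-\rho(z_0,a)-K_j(1-b_0)\bigr).
\]
Let $\cX=\Theta\times\prod_jZ_j$. The map $S$ fixes the first coordinate and acts as above on the others, and $\varphi$ is the first projection. For $x=(\theta,\zeta_1,\zeta_2,\dots)$ put
\[
\ell(x,a)=-\sum_jc_j\,(1-d_{i_j}(\theta))\,v_j(\zeta_j,a).
\]
The $j$th term is bounded by $2^{-j}$, so $\ell$ is continuous and $|\ell|\le1$.

For $w\in A^n$, let $V_j(w)$ be the largest average reward that a trajectory of $Z_j$ earns against $w$. Then $0\le V_j(w)\le1$, the lower bound coming from $s=0$. The coordinates $\zeta_j$ can be optimized separately, so
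\begin{equation} \label{Eqn:Risk}
R_n(\theta,w)=-\sum_jc_jV_j(w)+\sum_jc_jV_j(w)\,d_{i_j}(\theta).
\end{equation}

\emph{Step 2: the positive rewards are compatible.} Let $J_n=\{j:N_j\le(1-\kappa)n\}$ and $\epsilon_n=\sum_{j\notin J_n}c_j$, so that $\epsilon_n\to0$. Fix $w\in A^n$, and let
\[
I=\{i_j:\ j\in J_n,\ V_j(w)>0\}.
\]
We claim that the sets $O_i$, $i\in I$, do not cover $\Theta$.

For each $i\in I$ choose one $j\in J_n$ with $i_j=i$ and one state $(1,z,b)\in Z_j$ with positive average reward. For this state,
\[
\rho_n(w,z)<\delta_j\qquad\text{and}\qquad\#\{k<n:b_k=0\}<n/K_j=2^{-i}\kappa n.
\]
Summing over $i$, fewer than $\kappa n$ times $k<n$ have $b_k=0$ in any of the chosen states. Hence there is $k<\kappa n$ with $b_k=1$ in all of them. The word $w'=w_k^{n-1}$ has length $n-k>(1-\kappa)n$. For each chosen state we therefore have
\[
T^kz\in G_j,\qquad n-k\ge N_j,\qquad \rho_{n-k}(w',T^kz)<\delta_j/(1-\kappa).
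\]
So $\theta^*=t_{n-k}(w')$ lies outside $O_i$ for every $i\in I$, as claimed.

At $\theta^*$ the second sum in (\ref{Eqn:Risk}) is at most $\epsilon_n$. Thus, for all $\theta$, $j$ and $w\in A^n$,
\begin{equation} \label{Eqn:Excess}
R_n(\theta,w)-\min_{\theta'}R_n(\theta',w)\ \ge\ c_jV_j(w)\,d_{i_j}(\theta)-\epsilon_n.
\end{equation}

\emph{Step 3: avoided sets produce positive rewards.} Fix $\nu\in\cE$, $\delta\in(0,1)$, and $\theta_0\notin\Lambda_t(\nu,(1+\eta)\delta)$. Choose $O_i\ni\theta_0$ that $t$ avoids at $(\nu,(1+\eta)\delta)$. Choose a rational $\delta'\in(\delta,1)$ with $\delta'/(1-\kappa)\le(1+\eta)\delta$, and let $\gamma=(\delta'-\delta)/2$.

Let $j$ be the index of $(i,\delta',N)$. As $N\to\infty$, the measure $\nu(G_j)$ tends to $1$ while $K_j$ stays fixed. So we may fix $N$ with $K_j(1-\nu(G_j))<\gamma$. For every $y$, the state with $s=1$, $z=y$ and $b_k=\I(T^ky\in G_j)$ belongs to $Z_j$. By the ergodic theorem, for almost every $y$ and all large $n$,
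\[
V_j(w)\ge\delta'-\delta-\gamma=\gamma\qquad\text{whenever }\rho_n(w,y)<\delta.
\]

Now let $\hat\theta$ be a minimum risk estimator. By (\ref{Eqn:Excess}), $d_i(\hat\theta_n(w))\to0$ uniformly over these $w$. Since $d_i(\theta_0)>0$, the estimator $\hat\theta$ avoids a neighborhood of $\theta_0$ at $(\nu,\delta)$. This proves (1) for $\delta>0$. Taking $\theta=\theta_0$ and $w=y_0^{n-1}$ in (\ref{Eqn:Excess}) and using (V1), we also obtain
\[
L(S_{\theta_0}:\nu)-L(S:\nu)\ge c_j\gamma\,d_i(\theta_0)>0.
\]
Thus $\Tmin(\nu)\subseteq\Lambda_t(\nu,(1+\eta)\delta)$. Intersecting over $\delta>0$ gives (2), and also (1) for $\delta=0$.

\vskip.05in
\emph{Step 4: least squares.} Let $A\subset\R$ be finite, with smallest gap $\Delta$. Replace $(\cX,S)$ by $(\cX\times A^\N,S\times T)$, and put
\[
f(x,u)=u_0+\frac\Delta4\sqrt{1+\ell(x,u_0)}.
\]
The second term lies in $[0,\Delta/2]$. For fixed $x$ and $a\in A$, the quantity $(f(x,u)-a)^2$ is therefore smallest when $u_0=a$, and then it equals $\Delta^2(1+\ell(x,a))/16$. The letters of $u$ are unconstrained, so the least squares risk is exactly $\Delta^2(1+R_n(\theta,w))/16$. The minimum risk estimators are unchanged, and by (V1) so are the sets $\Tmin(\nu)$.
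\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Char}]
Since $\Tmin(\nu)$ is non-empty, Theorem \ref{Thm:Compare} shows that (2) implies (3), as well as the least squares statement. It remains to show that (1) implies (2).

Let $\hat\theta$ be an exact minimizer of $R_n$ for a procedure that elicits $g$. Fix $\nu\in\cC$ and an open set $U\ni g(\nu)$. Let $\cX'=\varphi^{-1}(\Theta\setminus U)$, which we may assume is non-empty. An ergodic optimal joining for $\cX'$ is carried by a single fiber $\cX_\theta\times\cY$ with $\theta\ne g(\nu)$. Hence $L(S|_{\cX'}:\nu)=L(S:\nu)+5\gamma$ for some $\gamma>0$.

As $\ell$ is bounded and uniformly continuous, there are $l$ and $C$ such that
\[
|\ell(x,y)-\ell(x,y')|\le\gamma+C\sum_{i<l}\rho(y_i,y'_i)\qquad\text{for all }x,y,y'.
\]
If $\rho_n(w,y)<\delta$, then replacing $y$ by $\bar w$ changes the average loss of any trajectory by at most $\gamma+Cl(\delta+l/n)$. This is less than $2\gamma$ for small $\delta$ and large $n$. By (V1), for almost every $y$ and all large $n$, no state of $\cX'$ minimizes the average loss against such a $w$. Thus $\hat\theta_n(w)\in U$.
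\end{proof}

\section{Upper bounds on the entropy cost} \label{Sect:ProofUpper}

The preceding construction stores infinitely many copies of the data. To save entropy we instead store one approximate copy and a sequence of corrections. We will show that an optimal joining must continue to correct forever.

\subsection{The refining procedure}
Let $t$ be robustly consistent for $g:\cC\to\Theta$, and fix $0<r<r'$. Let $M_j$ be the subshift of binary sequences whose ones are at least $m_j$ apart. Its entropy is at most $m_j^{-1}\log(m_j+1)$. Put $r_1=r$, and choose $r_2,r_3,\ldots>0$ and positive integers $m_1,m_2,\dots$ so that
\[
\sum_{j\ge1}\bigl(r_j+\htop(M_j)\bigr)<r'.
\]
Choose $\epsilon_j\in(0,1/2)$ with $\Phi(\epsilon_j)<r_{j+1}$.

A \emph{label of level $j$} is a tuple $\alpha=(D,\vartheta,\sigma,\delta,N)$. Here $D$ is a codebook of rate at most $r_j$, the point $\vartheta$ lies in a fixed countable dense subset of $\Theta$, the numbers $\sigma\in(0,1/j)$ and $\delta\in(0,\epsilon_j)$ are rational, and $N$ is a positive integer. Let $B_\alpha$ and $B_\alpha^+$ be the closed balls about $\vartheta$ of radii $\sigma$ and $2\sigma$, and let
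\[
G_\alpha=G(\Theta\setminus B_\alpha,\delta,N).
\]
Enumerate the labels of each level, and give the $i$th label the weight $\omega(\alpha)=2^{-i}$, $i\ge1$.

Let $Z_j$ be the one-point compactification of the disjoint union of the spaces $\{\alpha\}\times E_D\times M_j$ over the labels of level $j$. The dynamics shifts the last two coordinates and fixes the added point $\infty$. By the variational principle, $\htop(Z_j)\le r_j+\htop(M_j)$.

The \emph{depth} of $x=(\theta,\zeta_1,\zeta_2,\dots)\in\Theta\times\prod_jZ_j$ is the number, possibly infinite, of the $\zeta_j$ that precede the first $\infty$. For levels $j$ up to the depth, write $\zeta_j=(\alpha_j,e^j,b^j)$ and let $\delta_j$ be the fourth entry of $\alpha_j$. Put $z^0=0$ and
\[
z^j=e^1+\dots+e^j\in A^\N.
\]
Let $\cX$ consist of the points that satisfy the following conditions at every level $j$ up to their depth:
\begin{enumerate}
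\item[(a)] $\theta\in B_{\alpha_j}^+$, and $B_{\alpha_j}^+\subseteq B_{\alpha_{j-1}}^+$ if $j\ge2$;
\item[(b)] $T^kz^j\in G_{\alpha_j}$ whenever $b^j_k=1$.
\end{enumerate}
The points of depth at least $j$ form an open set on which $\alpha_1,\dots,\alpha_j$ are locally constant. Violating (a) or (b) is thus an open condition, and $\cX$ is compact. It is invariant under the product map $S$, which fixes $\theta$, and $\htop(\cX,S)<r'$.

Let $\varphi(x)=\theta$, and define
\[
v_j(x,y)=\delta_jm_jb^j_0-\I(z^j_0\ne y_0),\qquad
\ell=-\sum_{j\le\text{depth}}\frac{\omega(\alpha_1)\cdots\omega(\alpha_j)}{m_j}\,v_j.
\]
The $j$th term, extended by zero to points of smaller depth, is bounded by $\omega(\alpha_1)\cdots\omega(\alpha_j)\le2^{-j}$. It is continuous because $\omega(\alpha_i)\to0$ as $\zeta_i\to\infty$. We have therefore defined a single-letter procedure.

Under an ergodic joining $\lambda$, the depth and the labels are almost surely constant. Call a level $j$ \emph{positive} if it is at most the depth and $\int v_j\,d\lambda>0$.

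\begin{lemma} \label{Lemma:Sound}
Let $\nu\in\cC$, let $\lambda\in\cJ(S:\nu)$ be ergodic, and let $j$ be a positive level. Then $g(\nu)\in B_{\alpha_j}$, and the process $y-z^j$ has entropy less than $r_{j+1}$.
\end{lemma}

\begin{proof}
We have $m_j\lambda(b^j_0=1)\le1$. Positivity therefore gives $\lambda(z^j_0\ne y_0)<\delta_j$ and $\lambda(b^j_0=1)>0$. The first inequality bounds the entropy of $y-z^j$ by $\Phi(\epsilon_j)<r_{j+1}$.

By (b) and the ergodic theorem, with positive probability we have both $z^j\in G_{\alpha_j}$ and $\rho_n(y,z^j)<\delta_j$ for all large $n$. On this event $t_n(y_0^{n-1})\in B_{\alpha_j}$ eventually. Since $t_n(y_0^{n-1})\to g(\nu)$ almost surely and $B_{\alpha_j}$ is closed, $g(\nu)\in B_{\alpha_j}$.
\end{proof}

\begin{lemma} \label{Lemma:Extend}
Let $\nu\in\cC$, and let $\lambda\in\cJ(S:\nu)$ be ergodic of finite depth $J\ge0$. Suppose that $y-z^J$ has entropy less than $r_{J+1}$. Let $U$ be a neighborhood of $g(\nu)$, contained in $B^+_{\alpha_J}$ if $J\ge1$. Then some joining in $\cJ(S:\nu)$, of depth $J+1$ and with $B^+_{\alpha_{J+1}}\subseteq U$, has strictly smaller expected loss than $\lambda$.
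\end{lemma}

\begin{proof}
We choose a label $\alpha$ of level $J+1$. First take $\vartheta$ and $\sigma$ so that $g(\nu)$ is interior to $B_\alpha$ and $B_\alpha^+\subseteq U$. By robust consistency, we can then take $\delta$ and $N$ with
\[
\nu\bigl(G(\Theta\setminus B_\alpha,2\delta,N)\bigr)\ge3/4.
\]
Finally, apply Lemma \ref{Lemma:Code} to $y-z^J$. It gives a codebook $D$, and a process $e\in E_D$ joined with $\lambda$, such that $z=z^J+e$ satisfies $\mathbb P(z_0\ne y_0)\le\delta/4$.

By the maximal ergodic inequality, $\mathbb P(\sup_n\rho_n(y,z)>\delta)\le1/4$. If $y\in G(\Theta\setminus B_\alpha,2\delta,N)$ and $\sup_n\rho_n(y,z)\le\delta$, then $z\in G_\alpha$ by the triangle inequality. Hence $\mathbb P(z\in G_\alpha)\ge1/2$.

Let $p$ be an independent uniform residue modulo $m_{J+1}$. Set $b_k=1$ exactly when $p+k\equiv0$ and $T^kz\in G_\alpha$. The state
\[
\bigl(g(\nu),\zeta_1,\dots,\zeta_J,(\alpha,e,b),\infty,\infty,\dots\bigr)
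\]
satisfies (a) and (b), and its joint law with $y$ is invariant. The first $J$ terms of the loss are unchanged, since they do not involve $\theta$. The new reward has mean at least $\delta/2-\delta/4>0$.
\end{proof}

\begin{lemma} \label{Lemma:Refine}
Let $\nu\in\cC$.
\begin{enumerate}
\item If $h(\nu)<r$ and $U$ is a neighborhood of $g(\nu)$, then some joining of depth one with $B^+_{\alpha_1}\subseteq U$ has negative expected loss.
\item If $L(S:\nu)<0$, then $\Tmin(\nu)=\{g(\nu)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply Lemma \ref{Lemma:Extend} to the product of $\nu$ with the point mass at a fixed point $(\theta,\infty,\infty,\dots)$.

For (2), let $\lambda$ be an ergodic optimal joining, and let $\theta$ be its parameter. Its loss is negative, so it has a positive level. Suppose there were a last positive level $J$. Replacing all later coordinates by $\infty$ would give an ergodic joining of depth $J$ with no larger loss. By Lemma \ref{Lemma:Sound}, this joining would satisfy the hypotheses of Lemma \ref{Lemma:Extend} with $U=B^+_{\alpha_J}$, contradicting optimality.

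Hence there are infinitely many positive levels $j$. For each of them, $g(\nu)\in B_{\alpha_j}$ and $\theta\in B^+_{\alpha_j}$, so $d(\theta,g(\nu))\le3/j$. Therefore $\theta=g(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Upper}]
Take any $r'>r>\sup_{\nu\in\cC}h(\nu)$. By Lemma \ref{Lemma:Refine}, the refining procedure elicits $g$. Its entropy is less than $r'$.
\end{proof}

\subsection{Truncated entropy}
For Theorem \ref{Thm:Exact} we must also handle data whose entropy exceeds that of the fitted system. We do so by fitting only part of the data.

\begin{proof}[Proof of Theorem \ref{Thm:Exact}, upper bound]
Let $r_0$ be the minimum in the statement. On the given class, $\psi\circ h=\psi\circ\min(h,r_0)$. It therefore suffices to elicit $\min(h,r_0):\cE\to[0,r_0]$ with entropy less than any prescribed $r'>r_0$.

Fix $r\in(r_0,r')$ and an integer $m$ with $(\log q)/m<r-r_0$. Let $(\cX,S,\ell,\varphi)$ be the refining procedure for $g=h$ on $\cE$, built from the estimator of Section \ref{Sect:Entropy}. Let $\cX^+\subseteq\cX$ be the closed invariant set on which either $\zeta_1=\infty$ or $B^+_{\alpha_1}\subseteq[r_0,\log q]$. The new state space is the disjoint union
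\[
\cX\ \sqcup\ \bigl(\cX^+\times\{0,\dots,m\}\times\{0,\dots,m-1\}\bigr).
\]
On the first part, keep $S$ and $\ell$ and use the parameter $\min(\varphi,r_0)$. On the second part, use the map $(x,i,p)\mapsto(Sx,i,p+1\bmod m)$, the constant parameter $r_0$, and the loss $\ell(x,y^{(i)}_0)$, where
\[
y^{(i)}_k=\begin{cases}y_k&\text{if }(p+k)\bmod m<i,\\0&\text{otherwise.}\end{cases}
\]
The new system has entropy less than $r'$. Fix $\nu\in\cE$.

We first show that the optimal loss is negative. If $h(\nu)<r$, this follows from Lemma \ref{Lemma:Refine}(1). Otherwise, fix an ergodic joining of $\nu$ with the rotation of $p$. Each $y^{(i)}$ is then ergodic, and
\[
h(y^{(0)})=0,\qquad h(y^{(m)})\ge r,\qquad h(y^{(i+1)})\le h(y^{(i)})+\frac{\log q}{m}.
\]
So $r_0<h(y^{(i)})<r$ for some $i$. Lemma \ref{Lemma:Refine}(1), with $U=(r_0,\log q]$, gives a joining of $y^{(i)}$ with $\cX^+$ of negative loss. Gluing it to $(y,p)$ along $y^{(i)}$ gives a joining of negative loss on the second part.

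Now consider any ergodic optimal joining. If it lies on the first part, its parameter is $\min(h(\nu),r_0)$ by Lemma \ref{Lemma:Refine}(2). If it lies on the second part, then $(x,y^{(i)})$ is an ergodic joining with a positive level $j$. By Lemma \ref{Lemma:Sound},
\[
h(y^{(i)})\in B_{\alpha_j}\subseteq B^+_{\alpha_1}\subseteq[r_0,\log q].
\]
Hence $h(\nu)\ge h(y^{(i)})\ge r_0$, and the parameter $r_0$ is again correct.
\end{proof}

\section{Lower bounds on the entropy cost} \label{Sect:ProofLower}

\subsection{Lowering the entropy of the data}

\begin{lemma} \label{Lemma:Lower}
Let $\lambda$ be an ergodic invariant measure on $\cX\times\cY$ with marginals $\mu$ and $\nu$. Suppose that either
\begin{enumerate}
\item $h(\mu)<s<h(\nu)$, or
\item $s=0$ and $\mu$ is a weak limit of ergodic measures of zero entropy.
\end{enumerate}
Then there are ergodic invariant measures $\lambda_k\to\lambda$ whose second marginals $\nu_k$ satisfy $h(\nu_k)\to s$.
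\end{lemma}

\begin{proof}
Fix a weak neighborhood of $\lambda$. Take a finite partition of $\cX$ into cells of small diameter with $\mu$-null boundaries, and let $\xi_k$ be the cell containing $S^kx$. Let $Q$ be the law of $(\xi_0,y_0^{l-1})$ under $\lambda$. By uniform continuity, we can choose the partition, $l$ and $\epsilon>0$ so that the neighborhood contains every measure under which this law is within $3\epsilon$ of $Q$ in total variation.

Call a pair of blocks $(\xi_0^{m-1},y_0^{m-1})$ \emph{typical} if the empirical law of $(\xi_k,y_k^{k+l-1})$, $0\le k\le m-l$, is within $\epsilon$ of $Q$. By the ergodic theorem, we may fix $m>l/\epsilon$ so that typical pairs have $\lambda$-probability greater than $1-\epsilon$. Let $F$ assign a word of $A^m$ to each $m$-block of cells, completing it to a typical pair whenever that is possible.

In case (1), fix an integer $M$. Cut time into $m$-blocks, grouped into runs of $M$ blocks, using an independent uniform phase modulo $mM$. Pass to an ergodic component of this extension in which $(x,y)$ still has law $\lambda$ and the block containing time zero is typical with probability greater than $1-\epsilon$. For $0\le i\le M$, form $y^{(i)}$ from $y$ by replacing each of the first $i$ blocks of every run with the image under $F$ of the corresponding block of cells.

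Each pair $(x,y^{(i)})$ is ergodic, and typical blocks remain typical. By stationarity, time zero is uniformly placed in its block, given the contents of that block. Hence the law of $(\xi_0,(y^{(i)})_0^{l-1})$ is within $2\epsilon+l/m<3\epsilon$ of $Q$. So the law of $(x,y^{(i)})$ lies in the given neighborhood.

We have $h(y^{(0)})=h(\nu)$. We also have $h(y^{(M)})\le h(\mu)$, since $y^{(M)}$ is determined by the cell sequence and the phase. Consecutive processes differ only on a periodic set of density $1/M$, so their entropies differ by at most $(\log q)/M$. One of these entropies is therefore within $(\log q)/M$ of $s$, and $M$ is arbitrary.

In case (2), the events determined by $\xi_0^{m-1}$ have $\mu$-null boundaries. So there is an ergodic $\mu'$ of zero entropy under which $\xi_0^{m-1}$ can be completed to a typical pair with probability greater than $1-\epsilon$. Draw $x$ from $\mu'$ and cut time into $m$-blocks with an independent uniform phase. Pass to an ergodic component in which the same bound holds for the block containing time zero, and apply $F$ to every block. The resulting process has zero entropy. As above, its joint law with $x$ is ergodic and lies in the given neighborhood.
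\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Exact}, lower bound]
Suppose a procedure elicits $\psi\circ h$, and let $\htop(\cX,S)<s<h_*$. Take $\nu\in\cE$ with $h(\nu)=h_*$, and let $\lambda$ be an ergodic optimal joining. Lemma \ref{Lemma:Lower}(1) gives $\nu_k\to\nu$ with $h(\nu_k)\to s$ and
\[
L(S:\nu_k)\le\int\ell\,d\lambda_k\longrightarrow L(S:\nu).
\]
For large $k$ we have $h(\nu_k)\le h_*$, so $\Tmin(\nu_k)=\{\psi(h(\nu_k))\}$. Lemma \ref{Lemma:Stable} now gives $\psi(s)=\psi(h_*)$. As $s$ was arbitrary and $\psi$ is continuous, the minimum in the statement is at most $\htop(\cX,S)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:Periodic}]
Suppose the procedure elicits $h$, and take $\nu\in\cE$ with $h(\nu)>0$. The preceding argument, with Lemma \ref{Lemma:Lower}(2) in place of (1), gives $0\in\Tmin(\nu)$. This is a contradiction.
\end{proof}

\subsection{Reference systems of zero entropy}

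\begin{proof}[Proof of Theorem \ref{Thm:Zero}]
\emph{Step 1: a robustly consistent estimator.} For $n\ge2$, let $a$ be the largest power of two with $2a\le n$, and let $m$ be the largest factorial not exceeding $a$. Put
\[
s_n(w)=\frac1a\sum_{k<a}w_kw_{k+m},\qquad t_n(w)=\I(s_n(w)>1/2).
\]
For a periodic sequence, $s_n=1$ eventually. Under $\nu\in\cK$ the summands are orthonormal, so $s_n^2$ has mean $1/a$. Now $s_n$ depends on $n$ only through $a$, and the values $1/a$ are summable. Hence $s_n\to0$ almost surely. Changing fewer than $\delta n$ letters changes $s_n$ by at most $4\delta n/a\le16\delta$. Thus $t$ is robustly consistent for $g$, and $\cost(g)=0$ by Theorem \ref{Thm:Upper}.

\vskip.05in
\emph{Step 2: K-processes of arbitrarily small entropy are dense in $\cK$.} Let $\beta\in\cK$ and $n\ge l\ge4$. By Carath\'eodory's theorem, there is a probability measure $P$ on $A^n$, supported on at most $(2n)^l$ words, that has the same marginal as $\beta$ on every set of $l$ coordinates. Form a piece by drawing a word from $P$ and, with probability $1/2$, appending an independent uniform letter. Let $\beta_n$ be the stationary process obtained by concatenating independent pieces.

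Given the cut points, the pieces are independent, and within each piece any four letters are independent and uniform. So $\beta_n\in\cK$. The process $\beta_n$ is a function of a finite irreducible Markov chain with cycles of lengths $n$ and $n+1$. That chain is mixing, so $\beta_n$ is a K-process. Moreover,
\[
h(\beta_n)\le n^{-1}\log\bigl(3(2n)^l\bigr),
\]
and the law of the first $l$ letters under $\beta_n$ is within $O(l/n)$ of that under $\beta$. Letting $n$ and then $l$ grow proves the claim.

\vskip.05in
\emph{Step 3: a category argument.} Suppose that a procedure with $\htop(\cX,S)=0$ elicits $g$. Let $L^\otimes(\nu)$ be the minimum of $\int\ell\,d(\mu\otimes\nu)$ over $S$-invariant $\mu$. By compactness, $L^\otimes$ is weakly continuous. Clearly $L(S:\nu)\le L^\otimes(\nu)$. Equality holds when $\nu$ is a K-process, because the only joining of a K-system with a zero entropy system is the product \cite[Chapter 18]{Glasner}.

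Entropy is upper semicontinuous and $L(S:\cdot)$ is lower semicontinuous. Hence the sets
\[
\bigl\{\nu\in\cK:\ h(\nu)<1/k,\ L(S:\nu)>L^\otimes(\nu)-1/k\bigr\},\qquad k\ge1,
\]
are open in the compact space $\cK$. They are dense by Step 2. The ergodic measures form a $G_\delta$ subset of $\cK$, which is also dense by Step 2. By Baire's theorem, there is an ergodic $\nu\in\cK$ with $h(\nu)=0$ and $L(S:\nu)=L^\otimes(\nu)$.

Repeating longer and longer initial blocks of a $\nu$-generic point gives ergodic periodic measures $\nu_k\to\nu$. For these,
\[
L(S:\nu_k)\le L^\otimes(\nu_k)\longrightarrow L(S:\nu)
\qquad\text{and}\qquad\Tmin(\nu_k)=\{1\}.
\]
Lemma \ref{Lemma:Stable} gives $1\in\Tmin(\nu)$, whereas $g(\nu)=0$. This contradiction completes the proof.
\end{proof}

\end{document}
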